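# Deletion-Robust Submodular Maximization with Knapsack Constraints: A Short Deterministic Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust algorithm compresses a data stream into a small summary that still contains a good solution after $r$ elements are removed. For submodular maximization under $d$ knapsack constraints, Cui, Han, and Huang obtained the ratio $1/(6.82+2.63d)-\epsilon$ in general and $1/(2+2d)-\epsilon$ for monotone functions. Their summary has size $\tilde{\mathcal O}(k+r)$, where $k$ is the largest size of a feasible set. We give a short, self-contained proof of these guarantees through a simpler algorithm. One deterministic rule, which gives each element a quota of marginal gain, bounds the summary size, the loss from deletions and the loss from non-monotonicity. The proof also yields the better ratios $1/(3.96+2.2d)$ and $(1-\epsilon)/(1+2d)$, and it allows the deletions to depend on the summary.

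## Introduction

Selecting data under limited resources, as in summarization and recommendation, is often modeled as submodular maximization with knapsack constraints (the **SK** problem). Some of the data may later become unavailable, for example because its owner withdraws it. This leads to the deletion-robust version (the **RSK** problem). An algorithm reads the data once and keeps a summary, an adversary removes up to $r$ elements, and the algorithm must build a solution from what remains of the summary.

The main theorem of (Cui, Han, and Huang 2024) solves this problem as follows. Let $B$ be the budget, let $\epsilon\in(0,1)$, and let $\beta$ be the ratio of any offline algorithm for the SK problem. There is a randomized one-pass algorithm with summary size
$$\mathcal O\Big(\frac{k\log dB}{\epsilon}+\frac{r\log dB}{\epsilon^2}\Big)$$
whose approximation ratios against an oblivious adversary are
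$$\frac{1}{1.1\,(1+2/\beta+(2+\beta)d)}-\epsilon\quad\text{in general},\qquad \frac1{2+2d}-\epsilon\quad\text{for monotone functions}.$$

Their algorithm places a "warehouse" of waiting elements in front of each candidate solution. It samples from the warehouse with probabilities inversely proportional to marginal gains, and it reassigns the waiting elements after every insertion. The analysis takes seven lemmas. We show that warehouses and sampling can be replaced by a counting argument.

### Contribution

We present an algorithm called Quota-Streaming and prove the following.

- For the non-monotone RSK problem and every $\beta\in(0,1]$, it achieves the ratio $\frac{1}{1.1(1+1/\beta+2d)}$ with summary size $\mathcal O((k+r)\log B)$.
- For the monotone RSK problem, it achieves the ratio $\frac1{2+2d}-\epsilon$ with summary size $\mathcal O((k+r)\log B/\epsilon)$. With size $\mathcal O((k+r)\log B/\epsilon^2)$, it achieves $\frac{1-\epsilon}{1+2d}$.
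- The summary is computed deterministically in one pass, with memory of the same order as these size bounds. The guarantees hold even if the adversary sees the summary.

These results imply every guarantee in Theorems 1–3 and Corollary 1 of (Cui, Han, and Huang 2024). The simplification comes from changing the algorithm, so we do not reanalyze their pseudocode. Our only black box is the offline algorithm, which is a hypothesis of their theorem as well. The paper is theoretical and reports no experiments.

## Related Work

We review two lines of work and indicate what we take from each.

### Algorithms for Submodular Maximization With Knapsack Constraints

Running a threshold rule for a moving window of guesses of the optimum is due to (Badanidiyuru et al. 2014). For monotone functions and $d$ knapsacks, (Yu, Xu, and Cui 2018) reached the ratio $\frac1{1+2d}-\epsilon$ by comparing an element's gain with its largest weight, and we use their threshold. For non-monotone functions, we follow (Alaluf et al. 2022) in keeping many threshold solutions and running an offline algorithm on the stored elements. Non-monotone streaming algorithms for $d$ knapsacks appear in (Cui et al. 2022; Sun, Zhang, and Zhang 2023). For one knapsack, (Hajiaghayi, Mittal, and Monemizadeh 2026) recently obtained $1/2-\epsilon$ for monotone functions and $0.4289-\epsilon$ in general. All of these ratios concern the problem without deletions.

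### Algorithms for Deletion-Robust Submodular Maximization

Against an adversary who sees the summary, (Mirzasoleiman, Karbasi, and Krause 2017) keep $r+1$ disjoint solutions, which takes $\tilde{\mathcal O}(kr)$ space. (Mitrović et al. 2017; Avdiukhin et al. 2019) reduce the space, at a cost in the ratio, by using buckets of many capacities. They find a lightly damaged bucket by averaging, and we use the same kind of argument.

Against an oblivious adversary, (Kazemi, Zadimoghaddam, and Karbasi 2018) sample from pools of good elements. From that work and (Dütting et al. 2022) we take the device of setting aside the most valuable singletons. (Zhang, Tatti, and Gionis 2022) simplified the pool method, for monotone functions under cardinality and matroid constraints, by sampling in inverse proportion to gain. Our quota can be seen as a deterministic counterpart of their rule.

The closest work is (Cui, Han, and Huang 2024). It contains the only earlier proof of the theorem that we know of, and our second stage has the same form as theirs. To our knowledge, the new ingredient here is the sharing of an element among many solutions under a quota.

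## Problem Statement

**Definition 1** (Submodular Function). *A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ on a finite set $\mathcal N$ is submodular if $f(u\mid X)\ge f(u\mid Y)$ whenever $X\subseteq Y$ and $u\notin Y$. Here $f(u\mid X)=f(X\cup\{u\})-f(X)$.*

We use the model of (Cui, Han, and Huang 2024). The function $f$ is submodular with $f(\emptyset)=0$, and $f(u)=f(\{u\})$ is the *value* of $u$. Each element has weights $c_1(u),\dots,c_d(u)\in[1,B]$. A set $S$ is *feasible* if $\sum_{u\in S}c_z(u)\le B$ for every $z\in[d]=\{1,\dots,d\}$. The largest size of a feasible set is $k$, so $k\le B$.

The elements arrive in arbitrary order. Afterwards a set $R$ with $|R|\le r$ is deleted, and $O$ denotes a feasible subset of $\mathcal N\setminus R$ that maximizes $f$. We may assume $r\ge1$. For a set $M$, the routine $\mathsf{Offline}(M)$ returns a feasible subset of $M$ whose expected value is at least $\beta$ times the best possible. Logarithms inside $\mathcal O(\cdot)$ are taken to be at least $1$.

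We merge the weights into a single cost, $c(u)=\max_z c_z(u)/B$, and write $c(S)=\sum_{u\in S}c(u)$. Then
$$c(u)\ge 1/B,\qquad c(O)\le d,\qquad\text{and every $S$ with $c(S)\le1$ is feasible.}\tag{1}$$

## Algorithms

Quota-Streaming differs from the algorithm of (Cui, Han, and Huang 2024) in three ways, and each removes part of the proof.

(i) An element offered to the candidate solutions is placed or rejected at once. There are no warehouses, no reassignments and no random process to analyze.

(ii) A solution stops growing when its value reaches a target. It is then automatically feasible, so there is no budget test and no overflow case.

(iii) The guesses depend only on singleton values, so the densest elements need not be tracked.

### Algorithm Design

Fix an integer $\ell\ge10$ and let $h=\ell r$. A *target* is an integer power of $1+1/\ell$, and $\Gamma(m)$ is the set of targets in the interval $(m,Bm]$. Relative to a target $T$, the *price* and the *quota* of an element are
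$$p(u)=2T\,c(u),\qquad q(u)=\min\{T,\ r\,p(u)\}.$$
A set $S$ *accepts* $u$ if $f(S)<T$ and $f(u\mid S)\ge p(u)$.

For each target we grow $h$ solutions $S_1^T,\dots,S_h^T$, which may overlap. Their union is $W^T$. They grow by the following rule.

> Keep $u$ only if its gains in the solutions that accept it add up to at least its quota. In that case, add it to just enough of them to fill the quota.

**Algorithm 1: Quota-Streaming-Summary**

```
Input: budget B, deletion parameter r, integer ℓ
 1  H ← ∅; all W^T and S_i^T start empty (empty sets are not stored)
 2  foreach arriving element e do
 3     add e to H
 4     if |H| > r+1 then
 5        remove from H an element u of least value; m ← min{f(v) : v ∈ H}
 6        erase W^T and all S_i^T for every target T ≤ m
 7        foreach T ∈ Γ(m) do
 8           list in increasing order the i ∈ [h] for which S_i^T accepts u
 9           if some prefix I of the list has Σ_{i∈I} f(u | S_i^T) ≥ q(u) then
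10              take the shortest such I; add u to W^T and to S_i^T for all i ∈ I
11  return H and all W^T, S_i^T
```

**Algorithm 2: Quota-Streaming-Mining**

```
Input: the summary, the deleted set R, a mode (general or monotone)
 1  M ← (H ∪ ⋃_T W^T) \ R; if M = ∅ then return ∅
 2  e* ← an element of M of greatest value
 3  foreach T ∈ Γ(f(e*)) and i ∈ [h] do
 4     A_i^T ← S_i^T
 5     in monotone mode, scan M once and add each element that A_i^T accepts
 6  U ← Offline(M) in general mode, and U ← ∅ in monotone mode
 7  return X* ← the best of {e*}, U and all the sets A_i^T \ R
```

The quota serves three purposes.

- A kept element contributes less than $2T$ to all solutions together. Hence $r$ deletions barely affect most of the $\ell r$ solutions.
- A kept element lies in at most $r$ solutions, which controls non-monotonicity. A rejected element could have contributed less than $r$ times its price to the solutions that accept it, which is little on average.
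- A kept element contributes at least its quota, while each solution has value below $2T$. Hence few elements are kept.

### Theoretical Analysis

Fix any $R$ with $|R|\le r$. For the approximation bounds we may assume $f(O)>0$. We first check that the targets we need are available.

**Lemma 1.** *If a target $T$ satisfies $f(e^*)<T\le f(O)$, then $T\in\Gamma(f(e^*))$, and $m<T$ throughout Algorithm 1. In particular, the sets of $T$ are never erased.*

*Proof.* After each arrival, $H$ holds $r+1$ most valuable elements seen so far, or all of them if there are fewer. So $m$ never decreases, and some element of the final $H$ survives the deletion. It follows that $f(e^*)$ is at least every value taken by $m$, and at least $f(u)$ for every $u\notin R$. Finally, $T\le f(O)\le\sum_{u\in O}f(u)\le Bf(e^*)$. ∎

From now on we omit the superscript $T$. Let $g_i(u)$ be the marginal gain of $u$ at the moment it joined $S_i$ or its extension $A_i$. The next lemma records the direct consequences of the rule.

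**Lemma 2.** *For every target $T$, the following hold at all times.*

*(a) Each $S_i$ and each $A_i$ is feasible and has value less than $2T$.*

*(b) Each $u\in W$ lies in at most $r$ of the sets $S_i$, and $q(u)\le\sum_{i:\,u\in S_i}g_i(u)<2T$.*

*Proof.* An element tested for target $T$ has $f(u)\le m<T$ in Algorithm 1, and $f(u)\le f(e^*)<T$ in Algorithm 2. Therefore
$$p(u)\le g_i(u)\le f(u)<T.$$

(a) Let $A$ be one of these sets. It grows only while its value is below $T$, so $f(A)<2T$. Summing the gains of its elements gives $2Tc(A)\le f(A)$. Thus $c(A)<1$, and $A$ is feasible by (1).

(b) Any $r$ accepting sets supply a total gain of at least $rp(u)\ge q(u)$, so the shortest prefix $I$ has at most $r$ indices. Its total gain is at least $q(u)$. Without its last index the total is below $q(u)\le T$, and the last index adds less than $T$. ∎

By (a), the output $X^*$ is feasible. We now come to the main step. Either some solution reaches the target and survives almost intact, or the discarded elements are worth little more than their price.

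**Lemma 3.** *Let $T\le f(O)$ be a target. Then either $\{e^*\}$ or some $A_i\setminus R$ has value at least $(1-4/\ell)T$, or else $T\in\Gamma(f(e^*))$ and there is a set $J\subseteq[h]$ with $r/|J|\le2/\ell$ such that $f(A_i)<T$ for all $i\in J$ and*
$$\frac1{|J|}\sum_{i\in J}f(u\mid A_i)\le\Big(1+\frac2\ell\Big)p(u)\qquad\text{for all }u\in O\setminus M.\tag{2}$$

*Proof.* We may assume $f(e^*)<T$, so Lemma 1 applies. Let $D_i=\sum_{u\in S_i\cap R}g_i(u)$. Algorithm 2 adds no element of $R$, and by submodularity, removing elements cannot lower the gains of the others. Hence
$$f(A_i\setminus R)\ge\sum_{u\in A_i\setminus R}g_i(u)=f(A_i)-D_i.$$

By Lemma 2(b), $\sum_iD_i\le2rT$, so the average of the $h=\ell r$ numbers $D_i\ge 0$ is at most $2T/\ell$. The set $J=\{i:D_i\le4T/\ell\}$ therefore has at least $h/2$ members, which gives $r/|J|\le2/\ell$. If $f(A_i)\ge T$ for some $i\in J$, then $f(A_i\setminus R)\ge(1-4/\ell)T$ and we are done.

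Suppose instead that $f(A_i)<T$ for all $i\in J$, and let $u\in O\setminus M$. Since $u\notin R$, it lies neither in the final $H$, nor in $W$, nor in any $A_i$. Consider the step at which $u$ left $H$, and recall that $m<T$.

- If $T>Bm$ at that step, then $f(u\mid A_i)\le f(u)\le m<T/B\le p(u)$ for every $i$.
- Otherwise $T\in\Gamma(m)$, and $u$ failed the test in Line 9. Let $S_i'\subseteq A_i$ be the solutions at that step. The gains of $u$ in the accepting solutions are positive and sum to less than $q(u)\le rp(u)$. For $i\in J$ we have $f(S_i')\le f(A_i)<T$, because every insertion has positive gain. So if such an $S_i'$ did not accept $u$, then $f(u\mid S_i')<p(u)$. Therefore
$$\sum_{i\in J}f(u\mid A_i)\le\sum_{i\in J}f(u\mid S_i')\le(|J|+r)\,p(u).$$

In both cases (2) follows. ∎

For non-monotone functions we also need a standard inequality of (Buchbinder et al. 2014). We include its proof for completeness.

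**Lemma 4.** *Let $(A_i)_{i\in J}$ be a nonempty finite family of sets in which every element appears in at most a $\lambda$ fraction of the sets. Then $\frac1{|J|}\sum_{i\in J}f(O\cup A_i)\ge(1-\lambda)f(O)$.*

*Proof.* Order $\mathcal N$ as $u_1,\dots,u_n$ so that these fractions satisfy $x_1\ge\dots\ge x_n$, and put $x_{n+1}=0$. Let $F_j=f(O\cup\{u_1,\dots,u_j\})\ge0$. Adding the elements of $A_i$ to $O$ in this order shows, by submodularity, that $f(O\cup A_i)\ge F_0+\sum_{j:\,u_j\in A_i}(F_j-F_{j-1})$. The average of the right-hand side over $J$ is
$$F_0+\sum_{j=1}^n x_j(F_j-F_{j-1})=(1-x_1)F_0+\sum_{j=1}^n(x_j-x_{j+1})F_j\ge(1-\lambda)f(O).\qquad∎$$

It remains to choose the target. For $\rho\ge1$, the *ideal target* is the largest target $T\le(1-4/\ell)f(O)/\rho$. It satisfies
$$\Big(1-\frac4\ell\Big)T\ge\Big(1-\frac9\ell\Big)\frac{f(O)}\rho\qquad\text{and}\qquad\Big(1+\frac2\ell\Big)\rho T\le\Big(1-\frac2\ell\Big)f(O),\tag{3}$$
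because $(1-4/\ell)^2/(1+1/\ell)\ge1-9/\ell$ and $(1+2/\ell)(1-4/\ell)\le1-2/\ell$.

**Theorem 1.** *In general mode, for every $R$ with $|R|\le r$,*
$$\mathbb E[f(X^*)]\ge\frac{1-9/\ell}{1+1/\beta+2d}\,f(O).$$
*The expectation is only over the randomness of $\mathsf{Offline}$, if it has any.*

*Proof.* Let $T$ be the ideal target for $\rho=1+1/\beta+2d$. By (3), it suffices to find a candidate of expected value at least $(1-4/\ell)T$. So we may assume the second alternative of Lemma 3.

Submodularity and non-negativity give
$$f(O\cup A_i)\le f(O\cap M)+f(A_i)+\sum_{u\in O\setminus M}f(u\mid A_i).$$
We average this over $i\in J$. In general mode $A_i=S_i$, so by Lemma 2(b) we can apply Lemma 4 with $\lambda=2/\ell$ to the left-hand side. On the right-hand side we use $f(A_i)<T$, inequality (2), and the bound $\sum_{u\in O}p(u)\le2dT$ from (1). Together with (3), this gives
$$\Big(1+\frac2\ell\Big)\rho T\le\Big(1-\frac2\ell\Big)f(O)<f(O\cap M)+T+\Big(1+\frac2\ell\Big)2dT.$$
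Hence $f(O\cap M)>T/\beta$. Since $O\cap M$ is a feasible subset of $M$, we get $\mathbb E[f(U)]>T$. ∎

**Theorem 2.** *Algorithm 1 holds $\mathcal O(\ell^2(k+r)\log B)$ elements at all times. It can be implemented in polynomial time with memory of the same order.*

*Proof.* Fix a target $T$. By Lemma 2,
$$\sum_{u\in W}q(u)\le\sum_{i\in[h]}f(S_i)<2\ell rT.$$
So fewer than $2\ell r$ elements of $W$ have quota $T$. The others have quota $2rTc(u)$, so their total cost is below $\ell$. Any $k+1$ elements are infeasible and thus cost more than $1$, so there are fewer than $\ell(k+1)$ of these. Hence $|W|<\ell(2r+k+1)$.

Since $m$ never decreases, only targets in the current $\Gamma(m)$ have nonempty sets. There are at most $1+\ell\log_2B$ such targets, and $|H|\le r+2$. This proves the first claim.

The overlapping sets $S_i$ need not be stored explicitly. Keep $W$ in insertion order, and record with each $u\in W$ the last index $t(u)$ of its prefix $I$. To rebuild $S_i$, start from $\emptyset$, scan $W$, and add $u$ whenever $t(u)\ge i$ and the current set accepts $u$. By induction along $W$, this repeats the original decisions. Both algorithms can process the solutions one at a time, so a constant number of extra words per stored element suffices. Each arrival then takes $\mathcal O(\ell^3r(k+r)\log B)$ evaluations of $f$. ∎

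Taking $\ell=99$ makes $1-9/\ell=1/1.1$, which gives the following.

**Corollary 1.** *For every $\beta\in(0,1]$, the non-monotone RSK problem has a one-pass algorithm with summary size $\mathcal O((k+r)\log B)$ and approximation ratio*
$$\frac1{1.1\,(1+1/\beta+2d)}\ \ge\ \frac1{1.1\,(1+2/\beta+(2+\beta)d)}.$$

As in (Cui, Han, and Huang 2024), one may take $\mathsf{Offline}$ to be the $0.385$-approximation for the non-monotone SK problem from (Buchbinder and Feldman 2019), which runs in polynomial time for fixed $d$. The ratio is then at least $\frac1{3.96+2.2d}$, which exceeds $\frac1{6.82+2.63d}$.

### Improved Approximation Ratio for the Monotone RSK Problem

For monotone functions, the scan in Line 5 of Algorithm 2 takes care of the stored elements of $O$. Neither Lemma 4 nor the offline algorithm is needed.

**Theorem 3.** *Let $f$ be monotone. In monotone mode, for every $R$ with $|R|\le r$,*
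$$f(X^*)\ge\frac{1-9/\ell}{1+2d}\,f(O).$$
*In particular, for $\epsilon\in(0,1)$, the choice $\ell=\lceil9/\sqrt\epsilon\,\rceil$ gives the ratio $\frac1{2+2d}-\epsilon$ with summary size $\mathcal O((k+r)\log B/\epsilon)$. The choice $\ell=\lceil9/\epsilon\rceil$ gives the ratio $\frac{1-\epsilon}{1+2d}$ with summary size $\mathcal O((k+r)\log B/\epsilon^2)$.*

*Proof.* Let $T$ be the ideal target for $\rho=1+2d$. By (3), it suffices to rule out the second alternative of Lemma 3, so suppose that it holds.

Let $u\in O\cap M$ and $i\in J$. Either $u\in A_i$, or $u$ was refused during the scan by a subset of $A_i$ of value less than $T$. In both cases $f(u\mid A_i)<p(u)$. So (2) holds for every $u\in O$. By (3), monotonicity and submodularity,
$$\Big(1+\frac2\ell\Big)(1+2d)T\le f(O)\le\frac1{|J|}\sum_{i\in J}\Big(f(A_i)+\sum_{u\in O}f(u\mid A_i)\Big)<T+\Big(1+\frac2\ell\Big)2dT,$$
which is a contradiction.

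The summary sizes follow from Theorem 2, and the ratio for $\ell=\lceil9/\epsilon\rceil$ is immediate. For $\ell=\lceil9/\sqrt\epsilon\,\rceil$, put $x=1/(1+2d)$. Since $x\sqrt\epsilon\le x^2/4+\epsilon\le x^2/(1+x)+\epsilon$, the ratio is at least
$$x-x\sqrt\epsilon\ \ge\ \frac x{1+x}-\epsilon\ =\ \frac1{2+2d}-\epsilon.\qquad∎$$
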